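# Almost linear and subquadratic time randomized algorithms for the lexicographic $p$-center problem on the line

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a Monte Carlo algorithm for the weighted lexicographic $p$-center problem on the real line, with $n$ customers, polynomially bounded integer data, and $p$ part of the input. For every fixed $\varepsilon>0$ it runs in $O(n^{1+\varepsilon})$ time when the number of distinct weights is bounded, and in $O(n^{4/3+\varepsilon})$ time in general. The same bounds hold for customers in the $l_1$ or $l_\infty$ plane when the centers must lie on a given axis-parallel line. Achieving the first bound on trees with prescribed sites, even for unit weights, would give an $O(n^{3/2+\varepsilon})$ algorithm for the $(\min,+)$-convolution of polynomially bounded integers.

## 1 Introduction

In the *weighted lexicographic $p$-center problem on the line* (*lex $p$-center problem*, in short) there are $n$ customers. Customer $i$ has a position $y_i$, a weight $\omega_i>0$ and two constants $a_i,b_i\ge 0$. Its cost when served from the point $z$ is

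$$g_i(z)=\max\{a_i,\; b_i+\omega_i|z-y_i|\}.$$

All these data are integers of absolute value at most $U$. We are also given an integer $1\le p\le n$ and a set $S$ of permitted sites, which is either $\mathbb R$ or a nonempty set of at most $n$ integers in $[-U,U]$. Let $g_i(Z)=\min_{z\in Z}g_i(z)$, and let $q$ sort a multi-set in non-increasing order. We seek a set of centers attaining

$$\text{lexicographic}\min_{Z\subseteq S,\ 1\le |Z|\le p}\; q(\{g_1(Z),\dots,g_n(Z)\}).\tag{1}$$

Thus we minimize the largest cost, then the second largest, and so on. One may think of placing $p$ stations along a highway. The ordinary minimax criterion is indifferent to everyone who is better off than the worst served customer, so it may leave most of the stations undetermined. Criterion (1), studied in location theory by Ogryczak [O97], takes every customer into account.

The case $a_i=b_i=0$ is the usual weighted distance. For customers $(x_i,y_i)$ in the plane and centers on the $y$ axis, the choice $a_i=\omega_i|x_i|$, $b_i=0$ gives the $l_\infty$ norm, and $a_i=0$, $b_i=\omega_i|x_i|$ gives the $l_1$ norm. With $p=1$ and $S=\mathbb R$, the first choice is the restricted problem at the heart of Halman's linear time algorithm for the planar lexicographic 1-center [H03].

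That algorithm shows that, for one center, lexicographic optimality is as cheap as minimax optimality. We ask how far this remains true for many centers. The ordinary weighted $p$-center problem takes $O(n\log n)$ time on the line [FV13] and on trees [WZ21]. However, the method of [H03], which fixes whatever the bottleneck determines and then continues, does not extend to $p>1$.

**Example 1** *Take the points $0,2,4,10,11,14$ with ordinary distances, $S=\mathbb R$ and $p=3$. The minimax value is $2$. It is attained by $\{1,4,12\}$, with vector $(2,2,1,1,1,0)$, and by the lexicographic optimum $\{2,10\frac12,14\}$, with vector $(2,2,\frac12,\frac12,0,0)$. The position of the bottleneck center is decided only by the third entry.*

The natural alternative is dynamic programming. Lexicographic bottleneck objectives can be written as sums of vectors [BR91], [O97], and location problems on the line have the Monge property [HT91]. This leads to a cheapest $p$-link path problem. For *scalar* costs that problem was studied by Aggarwal, Schieber and Tokuyama [AST94], Schieber [S98] and Wan [W24], and Chi and Lian [CL26] recently solved it in $O(n\log n)$ time. Our costs are vectors with up to $n$ entries, so even a linear number of explicit operations on them takes quadratic time. We know of no earlier subquadratic algorithm for (1) with variable $p$, even for unit weights.

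Let $W$ be the number of distinct weights. We work on a RAM with words of $\Theta(\log(nU))$ bits, and $\tilde O$ hides factors polynomial in $\log(nU)$. Our main result (Theorem 2) is a Monte Carlo algorithm that solves (1) exactly in time

$$\tilde O\big(n^{1+\varepsilon}\min\{W,n^{1/3}\}\big)$$

for every fixed $\varepsilon>0$.

Two ideas remove the quadratic cost. First, we compare two solutions with $k$ centers by $\tilde O(k)$ range queries, however many entries of their vectors cancel. This alone does not help when $p$ is large. Second, we reorganize the dynamic program so that long paths are compared rarely: the *total number of links* in all the paths compared is $n^{1+o(1)}$.

**Organization of the paper:** Section 2 turns (1) into a path problem, and Section 3 builds the comparison oracle. Section 4 solves a restricted path problem, which we call the *corridor problem*. Section 5 combines these parts. In Section 6 we show that on trees with prescribed sites the problem is at least as hard as the decision version of $(\min,+)$-convolution with polynomially bounded entries.

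## 2 The lex $p$-center problem vs. the cheapest path problem

Let $\Gamma$ be the group of finite formal sums $D=\sum_v m_v[v]$, with $v\in\mathbb R\cup\{\infty\}$ and $m_v\in\mathbb Z$. We write $D>0$ if the largest $v$ with $m_v\neq0$ has $m_v>0$. This is a total order compatible with addition.

**Observation 1** *For multi-sets $V,V'$ of equal size, $q(V)$ is lexicographically smaller than $q(V')$ if and only if $\sum_{v\in V}[v]<\sum_{v\in V'}[v]$.*

Indeed, both comparisons are decided by the largest number whose multiplicities differ.

Number the customers so that $y_1\le\dots\le y_n$. For $0\le i<j\le n$ let

$$G_{ij}(z)=\sum_{l=i+1}^{j}[g_l(z)],$$

and let $z_{ij}$ minimize $G_{ij}$ over $S$. A minimizer exists also for $S=\mathbb R$. Moving $z$ into $[-U,U]$ increases no cost, and on this interval we may minimize the continuous entries of the sorted vector one after another. This leaves a nonempty compact set. For all $i,j\in\{0,\dots,n\}$ define

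$$c(i,j)=\begin{cases}G_{ij}(z_{ij})+[-j]&\text{if } i<j,\\ (i-j+1)^2\,[\infty]&\text{if } i\ge j.\end{cases}$$

The *marker* $[-j]$ lies below all customer costs and serves only to break ties.

A *path with $k$ links* is any sequence $u=(u_0,\dots,u_k)$ of vertices from $\{0,\dots,n\}$. Its cost is $c(u)=\sum_h c(u_{h-1},u_h)$. If $1\le k\le\beta-\alpha$, a cheapest $k$-link path from $\alpha$ to $\beta$ avoids $[\infty]$ and so is strictly increasing. It is unique, because the markers in its cost list its vertices. We denote it by $P_k(\alpha,\beta)$ and its cost by $F_k(\alpha,\beta)$.

**Lemma 1** *If $u=P_p(0,n)$, then the points $z_{u_{h-1}u_h}$, $h=1,\dots,p$, form an optimal solution of (1).*

**Proof:** Deleting the markers preserves weak inequalities, so $u$ is also cheapest without them. Let $F$ be its cost without markers. For the stated set of centers, $\sum_i[g_i(Z)]\le F$. Conversely, take any feasible $Z$ and assign each customer to its nearest center, breaking ties to the left. This splits the customers into at most $p$ runs. Subdividing them into exactly $p$ nonempty runs shows that $F\le\sum_i[g_i(Z)]$. ■

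**Lemma 2** *If $i\le i'$ and $j\le j'$, then $c(i,j)+c(i',j')\le c(i,j')+c(i',j)$.*

**Proof:** We may assume $i<i'$ and $j<j'$. The coefficient of $[\infty]$ in $c(i,j)$ is $\psi(i-j)$, where $\psi(x)=\max\{x+1,0\}^2$. If $i'\ge j$, the convex function $\psi$ is not affine on $[i-j',\,i'-j]$. The numbers $i-j$ and $i'-j'$ are interior to this interval and have the same sum as its ends. Hence the coefficient of $[\infty]$ is strictly smaller on the left.

Otherwise $i<i'<j<j'$, and the markers cancel. Let $z=z_{ij'}$ and $z'=z_{i'j}$. Suppose $z\le z'$; the other case is the mirror image. If $y_j\ge(z+z')/2$, customers $j+1,\dots,j'$ are at least as close to $z'$ as to $z$, so

$$G_{ij}(z)+G_{i'j'}(z')\le G_{ij'}(z)+G_{i'j}(z').$$

If $y_j<(z+z')/2$, customers $i'+1,\dots,j$ are at least as close to $z$ as to $z'$, so

$$G_{ij}(z)+G_{i'j'}(z)=G_{ij'}(z)+G_{i'j}(z)\le G_{ij'}(z)+G_{i'j}(z').$$

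In both cases the lemma follows. ■

For paths $u,v$ with equally many links, let $u\wedge v$ and $u\vee v$ be their coordinatewise minimum and maximum. Applying Lemma 2 link by link gives

$$c(u\wedge v)+c(u\vee v)\le c(u)+c(v).\tag{2}$$

## 3 A comparison oracle

Fix $\varepsilon>0$ and put $\tau=n^{\varepsilon}\min\{W,n^{1/3}\}$. We use two known data structures. In both, $\delta>0$ is an arbitrary constant.

- *Polynomial evaluation* (Kedlaya and Umans [KU11]). A polynomial of degree at most $m$ over a prime field $\mathbb F_\pi$ can be preprocessed in $m^{1+\delta}\log^{O(1)}\pi$ time so that its value at any given point is found in $(\log m+\log\pi)^{O(1)}$ time.

- *Halfplane range searching* ([CSW92], [M92]; see [BCKO08, Chapter 16]). For $m$ points in the plane one can construct, in $O(m^{4/3+\delta})$ time, *canonical subsets* of total cardinality $O(m^{4/3+\delta})$. The points in a query halfplane are then obtained, in $O(m^{1/3+\delta})$ time, as a disjoint union of $O(m^{1/3+\delta})$ canonical subsets.

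The second structure is a partition tree stopped at sets of size $m'\le m^{1/3}$, with a cutting tree on each such set. The canonical subsets of a cutting tree have total cardinality $O(m'^{\,2+\delta})$, which gives the stated bound.

Call $z$ *admissible* if it is a fraction with $|z|\le U+1$ and denominator at most $16U^2$. A *term* is one of the following: $\pm G_{ij}(z)$ with $z$ admissible, $\pm[-j]$, or $m[\infty]$ with $|m|\le(n+1)^2$. Every finite value occurring in a term is a fraction whose numerator and denominator are bounded in absolute value by $H=64nU^4$.

**Lemma 3** *After $\tilde O(n\tau)$ randomized preprocessing, the sign of a sum of $k=O(n)$ terms can be computed in $\tilde O(k\tau)$ time. For any sum fixed in advance the error probability is at most $H^{-c}$, where $c$ is a constant of our choice.*

**Proof:** The coefficient of $[\infty]$ is computed directly, so assume it is zero and discard these terms. Write the sum as $D=D^+-D^-$, where $D^+$ and $D^-$ collect the terms of each sign. We regard them as multi-sets of size $O(n^2)$.

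Choose a prime $\pi=H^{O(1)}$ that exceeds a sufficiently large power of $H$, by random sampling and primality testing. Choose a uniform $\zeta\in\mathbb F_\pi$. Since $\pi>2H^2$, distinct values have distinct images in $\mathbb F_\pi$. Let $D_{\ge t}$ be the part of $D$ supported on values at least $t$. We test whether $D_{\ge t}=0$ by the classical multi-set fingerprint (see [BK95]), that is, by comparing

$$\prod_{v\in D^+,\ v\ge t}(\zeta-v)\qquad\text{and}\qquad\prod_{v\in D^-,\ v\ge t}(\zeta-v).\tag{3}$$

If $D_{\ge t}=0$ they agree. Otherwise they are distinct polynomials in $\zeta$, and agree with probability $O(n^2/\pi)$.

The test with $t=-H$ decides whether $D=0$. If $D\ne0$, binary search finds the largest multiple $t$ of $1/(2H^2)$ with $D_{\ge t}\ne0$. Distinct values differ by at least $1/H^2$, so $D_{\ge t}$ is supported on the leading value of $D$ alone. Its coefficient is the difference between the numbers of factors in (3).

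It remains to compute the contribution of one term $G_{ij}(z)$ to (3), together with its number of factors, in $\tilde O(\tau)$ time. Let $r_l=\max\{0,(a_l-b_l)/\omega_l\}$. As in [H03], the graph of $g_l$ consists of a decreasing ray for $z<y_l-r_l$, an increasing ray for $z>y_l+r_l$, and a constant piece in between. We treat the three kinds of pieces separately. Within one kind, write the piece of $g_l$ as $s_lz+e_l$. The coefficients are integers, and there are at most $W$ distinct slopes.

The conditions "$i<l\le j$" and "$z$ lies in the domain of the piece" are orthogonal range conditions on at most three keys. A range tree provides sets of total cardinality $\tilde O(n)$ such that the customers meeting these conditions form a disjoint union of $\tilde O(1)$ of the sets. Inside each set we must still select the customers with $s_lz+e_l\ge t$.

- If $W\le n^{1/3}$, we group the set by slope and build a balanced search tree on $e_l$ for each group. Its subtrees are the canonical subsets.
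- Otherwise we build the halfplane structure on the points $(s_l,e_l)$.

Take $\delta=\varepsilon/2$. In either case a query yields $\tilde O(\tau)$ disjoint canonical subsets, and all the canonical subsets together have cardinality $\tilde O(n^{1+\delta}\min\{W,n^{1/3}\})$.

For each canonical subset $C$ we store $|C|$ and compute

$$\Phi_C(X)=\prod_{l\in C}(\zeta-s_lX-e_l)\in\mathbb F_\pi[X]$$

in $\tilde O(|C|)$ time by fast multiplication. We then preprocess $\Phi_C$ for evaluation. The total time is $\tilde O(n\tau)$. The contribution of $C$ to (3) is $\Phi_C(z)$, which is now available in $\tilde O(1)$ time. ■

Until the proof of Theorem 2 we assume that the oracle makes no error.

**Lemma 4** *An admissible minimizer $z_{ij}$ can be found in $\tilde O(\tau)$ time. Consequently, the costs of two paths with at most $k\le n$ links can be compared in $\tilde O(k\tau)$ time.*

**Proof:** Let $G=G_{ij}$. Comparing sorted vectors lexicographically is the same as comparing their vectors of partial sums. Each partial sum is a convex function of $z$, being a maximum of sums of convex functions. Hence, for $z$ strictly between $z'$ and $z''$, we have $G(z)\le\max\{G(z'),G(z'')\}$, with strict inequality if $G(z')\ne G(z'')$. Let $z^*$ be the leftmost minimizer of $G$ in $[-U,U]$. It follows that $G$ is strictly decreasing on $[-U,z^*]$ and non-decreasing on $[z^*,\infty)$.

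Either $z^*=\pm U$, or two distinct lines supporting pieces of the functions $g_l$ cross at $z^*$. For otherwise every entry of the sorted vector is affine near $z^*$. Then we could lower the first non-constant entry, or move left if all entries are constant. Thus $z^*$ has denominator at most $2U$.

Let $\eta=1/(16U^2)$. On the multiples $x$ of $\eta$ in $[-U,U]$, the condition $G(x)\le G(x+\eta)$ fails for $x\le z^*-\eta$ and holds for $x\ge z^*$. Binary search with Lemma 3 therefore finds $x$ with $|x-z^*|<\eta$. Distinct fractions with denominators at most $2U$ differ by at least $4\eta$, so $x$ determines $z^*$, and continued fractions recover it in $\tilde O(1)$ time.

If $S=\mathbb R$ we return $z^*$. Otherwise we return the better of the at most two sites neighboring $z^*$. The cost of a link is now a sum of at most two terms, which proves the second statement. ■

## 4 An almost linear solution algorithm for the corridor problem

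A *corridor* of *length* $k\le n$ is a sequence $L_0,\dots,L_k$ of nonempty intervals of $\{0,\dots,n\}$, called *layers*. Its *size* is $N=\sum_h|L_h|$. A path $u$ with $k$ links lies in the corridor if $u_h\in L_h$ for all $h$. In the *corridor problem* we are given a corridor and two ends, one in $L_0$ and one in $L_k$. We seek a *best path*, meaning a cheapest path in the corridor with these ends.

We measure *work* as follows. An ordinary step costs one unit, and comparing the costs of two paths with at most $k$ links costs $k$ units. By Lemma 4, a unit of work takes $\tilde O(\tau)$ time. Advancing layer by layer with matrix searching [AKMSW87] uses only $O(N)$ comparisons, but gives only an $O(Nk)$ bound on the work. We will instead compare long paths at a few narrow layers.

**Theorem 1** *The corridor problem can be solved deterministically with work $N\cdot E$, where $E=2^{O(\sqrt{\log n\log\log n})}$.*

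**Proof:** The algorithm is recursive in the length. Let $T(k)$ bound its work per unit of size on corridors of length at most $k$. A path with one link is determined by its ends, so $T(1)=O(1)$.

*Many pairs of ends.* Suppose we are given $m=O(n)$ pairs of ends, in an order that is non-decreasing in both coordinates. We claim that best paths for all of them can be found with work

$$O\big(T(k)\,(N+mk)\log n\big).\tag{4}$$

We use the splitting technique of Fuchs, Kedem and Uselton [FKU77]. Find a best path $u$ for the middle pair. If $v$ is a best path for an earlier pair, then $u\vee v$ lies in the corridor and has the ends of $u$, so $c(u\vee v)\ge c(u)$. By (2), $u\wedge v$ is also a best path for the earlier pair. Hence the earlier pairs can be solved in the corridor with layers $L_h\cap[0,u_h]$. Likewise the later pairs can be solved in the layers $L_h\cap[u_h,n]$.

The sizes of these two corridors add up to $N+k+1$. Continuing in this way, there are $O(\log n)$ levels, each of total size at most $N+m(k+1)$. This proves (4).

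*Gates.* Now consider one pair of ends, with $k\ge2$. Shrink $L_0$ and $L_k$ to these ends. Fix an integer $f\ge4$, to be chosen later, and let $w=\lceil k/f\rceil$. Cut the indices $1,\dots,k-1$ into consecutive windows of $w$ indices, leaving a remainder of fewer than $w$. The *gates* are $L_0$, $L_k$, and one smallest layer from each complete window.

Consecutive gates are at most $k'=2w-1$ links apart. Since $w\le N$, the total cardinality of the gates is at most

$$N/w+2\le 3N/w.\tag{5}$$

*From one gate to the next.* Let $L$ and $L'$ be consecutive gates, and let $N'$ be the size of the part of the corridor from $L$ to $L'$. Suppose that for each $x\in L$ we hold a cheapest path $R(x)$ in the corridor from the initial end to $x$. Let $d(x,x')$ be the cost of a best path from $x\in L$ to $x'\in L'$. To obtain the paths to $L'$ we need the minimum of each column $x'$ of the matrix

$$A(x,x')=c(R(x))+d(x,x').$$

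For $x\le\bar x$ and $x'\le\bar x'$, apply (2) to best paths from $x$ to $\bar x'$ and from $\bar x$ to $x'$. This shows that $d$, and hence $A$, satisfies the inequality of Lemma 2. Therefore the first minimizing row is a non-decreasing function of the column.

We find these rows in $O(\log n)$ rounds. A round takes the middle column of every maximal run of unsolved columns. For each such column it inspects only the rows between the minimizers of the solved columns on either side, using the first or last row where there is no such column.

The entries inspected in one round form a sequence that is non-decreasing in both coordinates, with at most $|L|+|L'|$ members. So (4), applied to the part from $L$ to $L'$, supplies the best paths for all of them. We prepend the paths $R(x)$ and compare the results within each column. The round takes work

$$O\big(T(k')\,(N'+(|L|+|L'|)k')\log n+(|L|+|L'|)\,k\big).$$

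*The total.* Over all pairs of consecutive gates, the sizes $N'$ add up to at most $2N$. By (5), the numbers $|L|+|L'|$ add up to at most $6N/w$. As $k'<2w$ and $k\le fw$, we get

$$T(k)\le O(\log^2n)\,T(k')+O(f\log n).$$

Here $k'=1$ if $k\le f$, and $k'<3k/f$ otherwise. The depth of the recursion is thus $O(1+\log n/\log f)$, and

$$T(n)\le f\cdot(\log n)^{O(1+\log n/\log f)}.$$

Choosing $\log f=\Theta(\sqrt{\log n\log\log n})$ completes the proof. ■

## 5 A solution algorithm for the lex $p$-center problem

The obvious corridor containing $P_p(0,n)$ has size about $pn$. In this section we find $P_p(0,n)$ through corridors of total size $O(n\log^2n)$. Following [AST94], we charge a price $\lambda$ for each link. Our prices lie in $\Gamma$, where numerical bisection is unavailable. For scalar costs, a near-linear bound independent of the numbers is due to [CL26]. We give a direct argument because we must also control the lengths of the sums compared.

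For $1\le k<\beta-\alpha$ define the *gain*

$$\sigma_k(\alpha,\beta)=F_k(\alpha,\beta)-F_{k+1}(\alpha,\beta).$$

The scalar forms of the following facts are standard [AST94], [S98], [W24].

**Lemma 5**

(i) *If $u=P_k(\alpha,\beta)$ and $v=P_{k+1}(\alpha,\beta)$, then $v_h\le u_h\le v_{h+1}$ for $h=0,\dots,k$.*

(ii) *$\sigma_k(\alpha,\beta)$ is strictly decreasing in $k$.*

(iii) *$\sigma_k(\alpha,\beta)$ does not decrease when $[\alpha,\beta]$ is enlarged.*

**Proof:** Let $u',v'$ be cheapest $k$-link paths with $u'_0\le v'_0$ and $u'_k\le v'_k$. By (2) and uniqueness, $u'\wedge v'=u'$. Applying this to $u$ and each of the subpaths $(v_0,\dots,v_k)$ and $(v_1,\dots,v_{k+1})$ gives (i).

Now let $u=P_k(\alpha,\beta)$ and $v=P_l(\alpha,\beta')$, with $l>k$ and $\beta'\le\beta$. Put $v'=(v_1,\dots,v_{k+1})$. The path $u\wedge v'$, continued along $v$, goes from $\alpha$ to $\beta'$ with $l-1$ links. The path $u\vee v'$, preceded by the first link of $v$, goes from $\alpha$ to $\beta$ with $k+1$ links. So (2) gives

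$$\sigma_{l-1}(\alpha,\beta')\le\sigma_k(\alpha,\beta).$$

For $l=k+1$ this is (iii) at the right end, and the left end is symmetric. For $l=k+2$ and $\beta'=\beta$ it is (ii) with weak inequality. Equality would mean $F_k+F_{k+2}=2F_{k+1}$. The markers would then force $P_k$ and $P_{k+2}$ to have the same vertices, which is impossible. ■

For $\lambda\in\Gamma$ let

$$\kappa_\lambda(\alpha,\beta)=1+|\{k:\sigma_k(\alpha,\beta)>\lambda\}|.$$

The *$\lambda$-path* of $[\alpha,\beta]$ is the cheapest path with this number of links. By Lemma 5(ii), among all increasing paths from $\alpha$ to $\beta$ it minimizes the cost plus $\lambda$ per link, and subject to that it has the fewest links. Hence subpaths of a $\lambda$-path are $\lambda$-paths. By Lemma 5(iii), $\kappa_\lambda$ is monotone under inclusion of intervals.

Write $\#_u(\alpha,\beta]$ for the number of vertices of $u$ in $(\alpha,\beta]$.

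**Lemma 6** *If $\alpha<\beta$ and $u$ is the $\lambda$-path of an interval containing $[\alpha,\beta]$, then $|\#_u(\alpha,\beta]-\kappa_\lambda(\alpha,\beta)|\le1$.*

**Proof:** Let $m=\#_u(\alpha,\beta]$. Some subpath of $u$ with at most $m+1$ links spans an interval containing $[\alpha,\beta]$. If $m\ge2$, some subpath with $m-1$ links lies inside $[\alpha,\beta]$. Now use monotonicity. ■

The *deviation* between two increasing paths $u,v$ from $\alpha$ to $\beta$ is $\max_x|\#_u(\alpha,x]-\#_v(\alpha,x]|$. It satisfies the triangle inequality. By Lemma 5(i), the deviation between $P_k(\alpha,\beta)$ and $P_{k+1}(\alpha,\beta)$ is $1$.

We store gains and prices *explicitly*, as lists of nonzero coefficients sorted by decreasing value. Two lists are compared by scanning to their first difference, so the shorter list bounds the time.

**Lemma 7** *Each of the following takes $\tilde O((\beta-\alpha)E\tau)$ time.*

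(a) *Given $k$ and an increasing path whose deviation from $P_k(\alpha,\beta)$ is at most $12$, compute $P_k(\alpha,\beta)$ and the explicit form of $F_k(\alpha,\beta)$.*

(b) *Given a stored price $\lambda$, compute the $\lambda$-path of $[\alpha,\beta]$.*

**Proof:** (a) Let $u$ be the given path. Put $L_0=\{\alpha\}$, $L_k=\{\beta\}$, and

$$L_h=\{x\in\{\alpha,\dots,\beta\}:\ |\#_u(\alpha,x]-h|\le12\}\qquad(0<h<k).$$

These sets are intervals, and $P_k(\alpha,\beta)$ lies in the corridor they form. Each $x$ belongs to at most $25$ inner layers, so the size is $O(\beta-\alpha)$. Theorem 1 returns $P_k(\alpha,\beta)$. We find its centers by Lemma 4, and then list and sort the costs and markers.

(b) The case $\beta-\alpha=1$ is trivial. Otherwise let $\gamma=\lfloor(\alpha+\beta)/2\rfloor$. Compute recursively the $\lambda$-paths of $[\alpha,\gamma]$ and $[\gamma,\beta]$, and let $u$ be their concatenation, with $k_0$ links. Let $v$ be the path we seek.

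On each interval $(\alpha,x]$ with $x\le\gamma$, and on each interval $(\gamma,x]$, the numbers of vertices of $u$ and $v$ differ by at most $2$, by Lemma 6. So their deviation is at most $4$, and $v=P_k(\alpha,\beta)$ for some $k$ with $|k-k_0|\le4$. Every $P_k(\alpha,\beta)$ in this range has deviation at most $8$ from $v$, hence at most $12$ from $u$.

We compute all these paths by (a), and identify $v$ by comparing their successive gains with $\lambda$. Each gain has $O(\beta-\alpha)$ entries, so the length of $\lambda$ does not matter. The recursion has $O(\log n)$ levels. ■

We can now prove the main result.

**Theorem 2** *For every fixed $\varepsilon>0$, the lex $p$-center problem (1), with integer data bounded by $U$ and with $W$ distinct weights, is solvable in*

$$n^{1+\varepsilon}\min\{W,n^{1/3}\}\,\log^{O(1)}(nU)$$

*time by a randomized algorithm. With probability at least $1-1/n$ it returns an optimal set of centers and the optimal vector.*

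**Proof:** Write $\kappa_\lambda$ for $\kappa_\lambda(0,n)$. We maintain prices $\lambda,\mu$ with $\kappa_\lambda\le p\le\kappa_\mu$, together with the $\lambda$-path $u$ and the $\mu$-path $v$ of $[0,n]$. Initially $\lambda=[\infty]$ and $\mu=-[\infty]$, so that $\kappa_\lambda=1$ and $\kappa_\mu=n$. Let $\Delta=\kappa_\mu-\kappa_\lambda$. As long as $\Delta\ge16$ we perform the following iteration.

Put $B=\lfloor\Delta/16\rfloor$. The function $\#_v(0,x]-\#_u(0,x]$ goes from $0$ to $\Delta$ in steps of absolute value at most $1$. Cut $[0,n]$ into $B$ *blocks* at the points where it first equals $16,32,\dots,16(B-1)$. Over each block it increases by an amount between $16$ and $31$. By Lemma 6, each block has between $14$ and $33$ gains in the range $(\mu,\lambda]$.

We compute these gains explicitly. In each block we start from its $\lambda$-path, given by Lemma 7(b), and add one link at a time by Lemma 7(a). Let $M$ be the total number of gains obtained. Their lists have total length $O(n)$. Merge sort orders them in $\tilde O(n)$ time, since each comparison can be charged to the list that is output. Let $\xi$ be a median of these gains.

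Summing Lemma 6 over the blocks gives, for every price $\theta$,

$$\Big|\kappa_\theta-\sum_{\text{blocks }[\alpha,\beta]}\kappa_\theta(\alpha,\beta)\Big|\le B.\tag{6}$$

In particular $M\le\Delta+2B$. At most $M/2$ of the gains exceed $\xi$, and at most $M/2$ are smaller. By Lemma 5(ii), at most $B$ equal $\xi$. So (6) yields

$$\kappa_\xi-\kappa_\lambda\le M/2+2B,\qquad \kappa_\mu-\kappa_\xi\le M/2+3B.$$

Both bounds are at most $\Delta/2+4B\le3\Delta/4$. We compute the $\xi$-path of $[0,n]$. If $\kappa_\xi\le p$ we replace $\lambda$ by $\xi$, and otherwise we replace $\mu$ by $\xi$.

After $O(\log n)$ iterations $\Delta<16$. Fewer than $16$ applications of Lemma 7(a) then lead from $u$ to $P_p(0,n)$. Lemmas 1 and 4 give the centers, and sorting gives the vector. The total time, preprocessing included, is $\tilde O(nE\tau)$. Since $E=n^{o(1)}$, running the algorithm with $\varepsilon/2$ in place of $\varepsilon$ gives the stated bound.

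Finally, randomness is used only inside the oracle of Lemma 3. The sequence of queries in an error-free run is therefore determined by the input, and its length is $H^{O(1)}$. For a sufficiently large constant $c$, the union bound shows that all these queries are answered correctly with probability at least $1-1/n$. A run that exceeds the time bound is stopped. ■

## 6 The lex $p$-center problem on trees

In the *unweighted lex $p$-center problem on a tree with prescribed sites*, the customers and the sites are given sets of vertices. The cost of a customer is its distance to the nearest open site, and the objective is again (1).

The *convolution upper bound problem* asks, for three integer sequences indexed by $0,\dots,m-1$, whether $A_i+B_j\le C_{i+j}$ whenever $i+j<m$. A $T(m)$ time algorithm for it gives an $\tilde O(m\,T(\sqrt m))$ time algorithm for $(\min,+)$-convolution [CMWW19]. The first truly subquadratic algorithms for these problems appeared only in 2026 [AV26].

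**Theorem 3** *Suppose that the unweighted lex $p$-center problem on $n$-vertex trees with prescribed sites and polynomially bounded integer edge lengths is solvable in $O(n^\gamma)$ time, for some $\gamma\ge1$. Then the convolution upper bound problem with polynomially bounded entries is solvable in $O(m^{\gamma+\varepsilon})$ time for every $\varepsilon>0$.*

**Proof:** Adding the same large multiple of the index to all three sequences preserves the answer and makes $C$ non-decreasing. Now replace $C_k$ by $-C_{m-1-k}$. The answer is "no" exactly when

$$\max\{A_i+B_j+C_k:\ i+j+k\le m-1\}\tag{7}$$

is positive. It suffices to find a maximizing triple, and for this purpose we may add a constant to each sequence. So assume that all entries are non-negative.

*From numbers to digits.* Let $r=3\lceil m^{\varepsilon/\gamma}\rceil$, and choose a constant $h$ such that all entries are less than $r^{h-1}$. An *offset* is a number with $h-1$ digits in base $r$, all from $\{0,r/3,2r/3\}$. We try each of the $O(1)$ ways of adding an offset to each sequence. For each way we write the entries with $h$ digits, most significant first. We then find a feasible triple that lexicographically maximizes the digitwise sum of $A_i$, $B_j$ and $C_k$, taken without carries.

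One of the triples found is optimal for (7). To see this, fix an optimal triple. Choosing the digits of the offsets from the least significant one upwards, we can make the last $h-1$ digits of each of its three entries smaller than $r/3$. Its last $h-1$ digit sums are then at most $r-1$. A lexicographically larger vector of digit sums would therefore have a strictly larger total, which is impossible. So the triple found for these offsets has the same digit sums, and the same total.

*The tree.* Let $L=h+1$ and $R=(4m+8)L$. For each of the three sequences we build a tree with a root $o$ as follows.

- For $0\le i<m$, join a site $s_i$ to $o$ by an edge of length $R/2+2iL$.
- For $0\le j<m$, join a customer $x_j$ to $o$ by an edge of length $R/2-L-2jL$.
- For $0\le j<m-1$, join a site $t_j$ to $x_j$, and join a customer with *cap* $R$ to $t_j$. Both edges have length $R-L$.
- For each $i$ and each $e=1,\dots,h$, take as many customers with cap $R-e$ as the $e$th digit of entry $i$. Join each of them to $s_i$ by its own edge of length $R-L$.
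- Join each customer with cap $v$ to a new *backup site* by an edge of length $v$. Join that site to a new *private customer* by an edge of length $R-L$.

Join the three roots to a common vertex by edges of length $R$. The tree has $O(mr)$ vertices. Let $p$ be the number of backup sites plus $3+(m-1)$.

Within one of the three parts, the distance from $s_i$ to $x_j$ is $R-L+2(i-j)L$. This is at most $R-L$ if $j\ge i$, and more than $R$ otherwise. Any other non-adjacent site and customer are more than $R$ apart, since the path between them has one edge of length at least $R-L$ and another of length at least $5L$.

Thus a solution has maximum cost at most $R$ exactly when the following hold. All backup sites are open, for the sake of the private customers. In each part some $s_i$ is open, for the sake of $x_{m-1}$. And if $i$ is the least such index, then $t_0,\dots,t_{i-1}$ are open in that part. Such solutions exist, since we may take $i=0$ in each part.

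In such a solution, the number of customers with cost $R$ equals the number of closed sites $t_j$. An optimal solution therefore opens exactly one site $s_i$ in each part, and $m-1$ sites $t_j$ altogether. This is possible with the indices $i,j,k$ if and only if $i+j+k\le m-1$.

The number of customers with cost $R-e$ is then a constant minus the $e$th digit sum of $A_i$, $B_j$ and $C_k$. All remaining costs are at most $R-L<R-h$. So an optimal solution yields the required triple. The total time is $O((mr)^\gamma)=O(m^{\gamma+\varepsilon})$. ■

**Conclusion:** If the $O(n^{1+\varepsilon})$ bound for unit weights extended from the line to trees with prescribed sites, for every $\varepsilon>0$, then the $(\min,+)$-convolution of polynomially bounded integers could be computed in $O(m^{3/2+\varepsilon})$ randomized time for every $\varepsilon>0$.

## 7 Concluding remarks

For unit weights, neither of the two data structures quoted in Section 3 is needed. The point $z^*$ of Lemma 4 is then a multiple of $\frac12$, so every value that arises is a multiple of $\eta$. We may replace (3) by the fingerprint $\sum_{v\ge t}m_v\zeta^{v/\eta}$ with a random $\zeta\ne0$, a Laurent polynomial of degree $H^{O(1)}$. A canonical subset $C$ of slope $s$ contributes $\zeta^{sz/\eta}\sum_{l\in C}\zeta^{e_l/\eta}$, and the last sum can be stored. This gives $\tau=1$ and a running time of

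$$n\,2^{O(\sqrt{\log n\log\log n})}\log^{O(1)}(nU).$$

Three questions remain open.

- Can the factor $n^{1/3}$ be removed for arbitrary weights? It enters only through the halfplane queries of Lemma 3.
- Can the corridor problem be solved with $N\log^{O(1)}n$ work?
- Is there a deterministic $O(n^{2-\varepsilon})$ time algorithm for variable $p$, even for unit weights?
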